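# Sensitivity to initial data of the $(\alpha,r)$-damped system: a sharp threshold at $\alpha=3/11$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $(\alpha,r)$-damped system $\ddot x+rt^{-\alpha}\dot x+\nabla f(x)=0$ joins the heavy ball equation ($\alpha=0$) to Nesterov's equation ($\alpha=1$). We ask how much it can amplify an error in the starting point when $f$ is convex with Lipschitz gradient and Hessian. For $\alpha<3/11$ the amplification is bounded for all time. For every $\alpha>3/11$ it can be unbounded, and its worst-case size at time $t$ is $\exp(t^{\chi(\alpha)+o(1)})$, where $\chi(\alpha)=\min\{(11\alpha-3)/3,\,(3+\alpha)/6\}$. In particular, the sharp exponent for Nesterov's equation is $2/3$. The upper bounds hold because convexity limits the oscillation of the Hessian along a trajectory. The matching examples have dimension three or six.

**Keywords:** convex optimization, accelerated gradient method, vanishing damping, stability, parametric resonance, Lyapunov analysis

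## 1 Introduction

We study continuous-time methods for the problem
$$\min_{x\in\mathbb R^d}f(x).\tag{1.1}$$
Let $\mathcal F_d$ be the class of convex $C^2$ functions on $\mathbb R^d$ that have a minimizer $x^*$ and satisfy, for some $L$ and $M$,
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M|x-y|.$$
We write $f^*=f(x^*)$. Strong convexity is not assumed.

The gradient flow $\dot x=-\nabla f(x)$ solves (1.1) at the rate $O(1/t)$. Su, Boyd and Candès [SBC16] showed that Nesterov's method is modelled by $\ddot x+\frac3t\dot x+\nabla f(x)=0$, which has the rate $O(1/t^2)$. Cheng, Liu and Shang [CLS25] interpolate between this equation and constant friction by the *$(\alpha,r)$-damped system*
$$\ddot x+\gamma(t)\dot x+\nabla f(x)=0,\qquad \gamma(t)=\frac r{t^\alpha},\qquad x(t_0)=x_0,\quad \dot x(t_0)=0.\tag{1.2}$$
Throughout, $t_0>0$, $0\le\alpha\le1$ and $r>0$, with $r\ge3$ when $\alpha=1$. As in [CLS25], $\xi$ denotes the primitive $\frac r{1-\alpha}t^{1-\alpha}$ of $\gamma$, or $r\ln t$ when $\alpha=1$.

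Much is known about a single trajectory of (1.2); see [CEG09], [May15], [AC17] and [SDR19]. For every $\alpha<1$ the trajectory converges to a minimizer, and
$$f(x(t))-f^*=O(t^{-1-\alpha}).$$
Faster rates hold under strong convexity ([AC17], [SDR19], [CLS25]). None of these results singles out a value of $\alpha$ inside $(0,1)$. The infinite length found by Ryu [Ryu26] likewise concerns the endpoint $\alpha=1$.

Less is known about two neighbouring trajectories. The gradient flow never increases their distance, and the same property of gradient descent underlies the generalization bounds of [HRS16]. Chen, Jin and Yu [CJY18] proved polynomial stability bounds for Nesterov's method on quadratics. Attia and Koren [AK21] then showed that on smooth convex functions it can amplify an initial error exponentially in the number of steps. Their objectives have discontinuous second derivatives.

This leads to our question: *how far can one move from $\alpha=0$ towards $\alpha=1$ before (1.2) loses stability with respect to $x_0$?* We measure sensitivity by
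$$\Lambda(t)=\max_{t_0\le t'\le t}\Big\|\frac{\partial x(t')}{\partial x_0}\Big\|.$$
It is governed by the variational equation
$$\ddot z+\gamma\dot z+\nabla^2f(x(t))\,z=0,\qquad \dot z(t_0)=0.\tag{1.3}$$
In [CLS25], the stability of an integrator is tested by linearizing at $x^*$. If the Hessian in (1.3) is frozen in that way, the energy of each eigenmode decreases and $\Lambda\equiv1$ for every $\alpha$. Linearizing along the trajectory gives a different answer. Put
$$\chi(\alpha)=\begin{cases}\dfrac{11\alpha-3}{3},&\dfrac3{11}<\alpha\le\dfrac37,\\[2mm]\dfrac{3+\alpha}{6},&\dfrac37\le\alpha\le1.\end{cases}$$

**Theorem 1.1.** *Let $f\in\mathcal F_d$ and $|x_0-x^*|\le R$. There is a constant $C=C(\alpha,r,t_0,d,L,M,R)$ such that for all $t\ge t_0$:*

*(i) if $0\le\alpha<3/11$, then $\Lambda(t)\le C$;*

*(ii) if $\alpha=3/11$, then $\ln\Lambda(t)\le C\ln(2+t)$;*

*(iii) if $3/11<\alpha\le1$, then $\ln\Lambda(t)\le Ct^{\chi(\alpha)}$.*

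**Theorem 1.2.** *Let $3/11<\alpha\le1$. For every admissible $r$ and $t_0$ there are a function $f\in\mathcal F_d$ with a unique minimizer, a point $x_0$ and a constant $c>0$ such that*
$$\ln\Lambda(t)\ge c\,\frac{t^{\chi(\alpha)}}{(\ln t)^6}\qquad\text{for all large }t.$$
*One can take $d=3$ if $\alpha\le3/7$, and $d=6$ if $\alpha>3/7$.*

**Corollary 1.1.** *If $\alpha<3/11$ and $f\in\mathcal F_d$, the maps $x_0\mapsto x(t)$ are Lipschitz on bounded sets, uniformly in $t$. So is the map sending $x_0$ to the minimizer $\lim_{t\to\infty}x(t)$. If $\alpha>3/11$, the uniform Lipschitz property fails for some $f$, however large $r$ is.*

**Remark 1.1.** The following heuristic explains the exponents. Over one damping time $1/\gamma$, the function $f$ departs from an affine function along the trajectory by about $t^{\alpha-3}$ at most. For a convex function with Lipschitz Hessian, this restricts sustained oscillations of the Hessian to the size $(t^{\alpha-3})^{1/3}$. Relative to $\gamma^2$, that size is $\delta=t^{7\alpha/3-1}$. A small $\delta$ causes growth at the rate $\gamma\delta^2$, which is integrable exactly when $\alpha<3/11$. For $\alpha>3/7$, $\delta$ is large and the rate becomes $\gamma\sqrt\delta$.

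Section 2 estimates the oscillation of the Hessian along a trajectory. Section 3 builds Lyapunov functions for (1.3) and proves Theorem 1.1. Section 4 constructs the examples and proves Theorem 1.2 and Corollary 1.1. Section 5 states what remains open.

## 2 The Hessian along a Trajectory

In Sections 2 and 3, constants depend only on the parameters listed in Theorem 1.1, and so does the meaning of "large". We write $a\asymp b$ if $a/b$ lies between two positive constants. In this section $\alpha<1$, and we put $q=\alpha/(1-\alpha)$. The values $\alpha=3/11$ and $\alpha=3/7$ correspond to $q=3/8$ and $q=3/4$.

We first make the friction constant by a change of time, as is done for $\alpha=1$ in [ABHN25]. Since $1/\gamma=c_0\xi^q$ for a constant $c_0$, we may define
$$b(t)=\int_t^\infty e^{\xi(t)-\xi(t')}dt'=c_0\int_0^\infty e^{-\sigma}(\xi+\sigma)^qd\sigma,\qquad s=\xi-\ln b,\qquad m=b^2.$$
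Then $\dot b=\gamma b-1$ and $\dot s=1/b$. With $'=d/ds$ and $H(s)=\nabla^2f(x(s))$, equations (1.2) and (1.3) become
$$x''+x'+m\nabla f(x)=0,\qquad z''+z'+mHz=0.\tag{2.1}$$
Differentiation under the integral gives $b\sim c_0\xi^q$ and $|\partial_\xi^jb|\le C_jb\,\xi^{-j}$. Hence, for large times,
$$s\asymp t^{1-\alpha},\quad m\asymp s^{2q}\asymp t^{2\alpha},\quad |m'|\le \frac{Cm}s,\quad |m''|\le \frac{Cm}{s^2},\quad |\partial_t^jb|\le \frac{C_jb}{t^j}.\tag{2.2}$$

Write $v=x'$ and $F=f(x)-f^*$. The first lemma is known (see [AC17]). We include the proof to show that its constant is uniform.

**Lemma 2.1.** *For a large fixed $s_1$, we have $\int_{s_1}^\infty(s|v|^2+mF)\,ds\le C$.*

*Proof.* Let $\mathcal E=\frac12|x-x^*|^2+\langle v,x-x^*\rangle+\kappa s(mF+\frac12|v|^2)$. By (2.1) and convexity,
$$\mathcal E'\le(1+\tfrac\kappa2-\kappa s)|v|^2+\big(\kappa+\kappa s\tfrac{m'}m-1\big)mF.$$
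Choose $\kappa>0$ small and then $s_1$ large. For $s\ge s_1$ we get $\mathcal E\ge0$ and $\mathcal E'\le-\frac\kappa2s|v|^2-\frac12mF$. Finally, $\mathcal E(s_1)\le C$, because $F+\frac12|\dot x|^2$ is nonincreasing and starts at a value at most $LR^2/2$. ∎

Let $S$ be large, and put
$$\bar m=S^{2q},\qquad P=S\bar m^{-2/3}=S^{1-4q/3},\qquad \mathcal I=[S,2S],\qquad \mathcal I^*=[S/2,3S].$$
For a scalar, vector or matrix function $a$, an interval $\mathcal J$ and $h>0$, define
$$[a]_{\mathcal J}=\Big(\frac1S\int_{\mathcal J}\|a\|^2ds\Big)^{1/2},\qquad \Delta_ha(s)=a(s+h)-2a(s)+a(s-h).$$
With $x_\pm=x(s\pm h)$ and $\bar x=\frac12(x_++x_-)$, let
$$J_h(s)=\tfrac12\big(f(x_+)+f(x_-)\big)-f(\bar x)\ge0.$$

The next lemma says that the trajectory is nearly straight and that $f$ is nearly affine along it. Its proof integrates a convexity inequality between shifted times, an idea that goes back to Zames and Falb [ZF68].

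**Lemma 2.2.** *For $0<h\le S/16$,*
$$\int_{\mathcal I^*}J_h\,ds\le\frac{C(1+h)^2}{\bar mS^2},\qquad \int_{\mathcal I^*}|\Delta_hx|^2ds\le\frac{Ch^2(1+h)}{S^2}.$$

*Proof.* Take a smooth cutoff $\zeta$ that equals $1$ on $[S/3,4S]$, is supported in $[S/4,5S]$, and satisfies $|\zeta^{(j)}|\le CS^{-j}$ for $j\le2$. Put $\phi=\zeta^2$ and
$$N(\sigma)=\frac12\int|(\zeta v)(s+\sigma)-(\zeta v)(s)|^2ds.$$
Lemma 2.1 gives $\int_{S/8}^{6S}|v|^2\le C/S$. Since $|\zeta(s+\sigma)-\zeta(s)|\le C\sigma/S$, it follows that
$$\int\phi\,\langle v(s),v(s)-v(s+\sigma)\rangle\,ds=N(\sigma)+O(\sigma S^{-2}),\qquad 0\le\sigma\le S/8.\tag{2.3}$$

For $0<h\le S/8$, consider
$$D_h(s)=F(s+h)-F(s)-\langle\nabla f(x(s)),x(s+h)-x(s)\rangle\ge0.$$
Let $y(s)=\int_0^h(v(s+\sigma)-v(s))\,d\sigma$. By (2.1),
$$mD_h=m\,[F(s+h)-F(s)-hF'(s)]+\langle v,y\rangle+\langle v',y\rangle.$$
We integrate the three terms against $\phi$.

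By (2.2) and Lemma 2.1, the first term gives
$$\int\big[(\phi m)(s-h)-(\phi m)(s)+h(\phi m)'(s)\big]F\,ds=O(h^2S^{-2}).$$
By (2.3), the second gives $-\int_0^hN+O(h^2S^{-2})$. For the third, we integrate by parts and use $y'=v(s+h)-v(s)-hv'(s)$. This gives
$$-\int\phi'\langle v,y\rangle+\int\phi\,\langle v(s),v(s)-v(s+h)\rangle-\frac h2\int\phi'|v|^2=N(h)+O(hS^{-2}).$$
Altogether,
$$0\le\int\phi\, mD_h\,ds\le N(h)-\int_0^hN(\sigma)\,d\sigma+C(h+h^2)S^{-2}.\tag{2.4}$$

The function $\sqrt N$ is even and subadditive. Averaging $N(h)\le2N(\sigma)+2N(h-\sigma)$ over $\sigma\in[0,h]$ gives $N(h)\le\frac4h\int_0^hN$. For $h\ge8$, (2.4) therefore implies $\int_0^hN\le Ch^2S^{-2}$, and then $N(h)\le ChS^{-2}$. For $h<8$ we use $N(h)\le2N(8)+2N(8+h)$. Thus for all $h\le S/8$,
$$N(h)\le C(1+h)S^{-2},\qquad \int\phi\, mD_h\le C(1+h)^2S^{-2}.$$

The tangent inequality at $x_-$ gives $J_h(s)\le\frac12D_{2h}(s-h)$, which proves the first claim. Also $\Delta_hx(s)=\int_{s-h}^s(v(\sigma+h)-v(\sigma))\,d\sigma$. Hence $\int_{\mathcal I^*}|\Delta_hx|^2\le2h^2N(h)$, which proves the second. ∎

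Next we give an approximate version of the harmonic-mean inequality for Hessians that is used in [ALL97].

**Lemma 2.3.** *Let $e_h=C(J_h^{1/3}+|\Delta_hx|)$ with a suitable $C$, and let $G=(I+\bar mH)^{-1}$. For $s\in\mathcal I^*$ and $0<h\le S/16$,*
$$\Delta_hH(s)\succeq-2e_h(s)I,\tag{2.5}$$
$$(1+\bar me_h(s))\,G(s)\succeq\tfrac12\big(G(s+h)+G(s-h)\big).\tag{2.6}$$
*Moreover,*
$$\bar m\,[e_h]_{\mathcal I^*}\le\frac CP\Big((1+h)^{2/3}+h\sqrt{\frac{1+h}P}\,\Big).\tag{2.7}$$

*Proof.* Take vectors $z_\pm$ with $\frac12(|z_+|^2+|z_-|^2)=1$, and let $z=\frac12(z_++z_-)$. Convexity gives
$$f(\bar x+\sigma z)\le\tfrac12f(x_++\sigma z_+)+\tfrac12f(x_-+\sigma z_-).$$
Add these inequalities for $\sigma=\varrho$ and $\sigma=-\varrho$, and expand to second order. The gradient terms cancel, leaving
$$\langle\nabla^2f(\bar x)z,z\rangle\le\tfrac12\sum_\pm\langle H(s\pm h)z_\pm,z_\pm\rangle+2J_h\varrho^{-2}+C\varrho.$$
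Take the infimum over $\varrho>0$, and use $\|\nabla^2f(\bar x)-H(s)\|\le\frac M2|\Delta_hx|$. By homogeneity, for all $z_\pm$,
$$\langle H(s)z,z\rangle\le\tfrac12\sum_\pm\langle(H(s\pm h)+e_hI)z_\pm,z_\pm\rangle.\tag{2.8}$$
The choice $z_+=z_-$ gives (2.5).

Now multiply (2.8) by $\bar m$ and add $|z|^2\le\frac12\sum|z_\pm|^2$. This yields
$$\langle G(s)^{-1}z,z\rangle\le(1+\bar me_h)\,\tfrac12\sum_\pm\langle G(s\pm h)^{-1}z_\pm,z_\pm\rangle.$$
Let $\bar G$ be the right side of (2.6). Choosing $z_\pm=G(s\pm h)\bar G^{-1}z$ gives $G(s)^{-1}\preceq(1+\bar me_h)\bar G^{-1}$, which is (2.6).

Finally, (2.7) follows from Lemma 2.2, Hölder's inequality and $\bar m=(S/P)^{3/2}$. ∎

Inequalities (2.5) and (2.6) are one-sided. We obtain two-sided estimates by iterating over scales, in the manner of Marchaud's inequality [Mar27]. From now on, $H$ is extended as a constant to the left of the initial time, so that $0\preceq H\preceq LI$ on $\mathbb R$.

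**Lemma 2.4.** *If $q<3/4$, then $\bar m\,[\Delta_hH]_{\mathcal I}\le C(1+h)^2/P$ for all $h>0$.*

*Proof.* Here $P$ is a positive power of $S$. Fix $\kappa\in(1,\frac32)$ such that $S^{3/2-\kappa}\le P^{1/2}$, and then an integer $n\ge2$ such that $\frac23n^3\ge n^{2\kappa}$. If $h>S/(16n)$, the claim follows from $\|H\|\le L$ and $\bar m\le S^2/P$. So assume $h\le S/(16n)$.

For a unit vector $w$, put $a=\bar m\langle Hw,w\rangle$ and $p_h=\max\{\Delta_ha,0\}$. We have the identity
$$\Delta_{nh}a(s)=\sum_{|k|<n}(n-|k|)\,\Delta_ha(s+kh).$$
Together with (2.5), it gives
$$\sum_{|k|<n}(n-|k|)\,p_h(s+kh)\le p_{nh}(s)+2\bar m\sum_{|k|<n}(n-|k|)\,e_h(s+kh).$$
Let $\mathcal I_h=[S-2h,2S+2h]$, and take norms over $\mathcal I_{nh}$. The terms on the left are nonnegative, $\sum(n-|k|)^2\ge\frac23n^3$, and $\mathcal I_h\subset\mathcal I_{nh}+kh\subset\mathcal I^*$. Therefore
$$[p_h]_{\mathcal I_h}\le n^{-\kappa}[p_{nh}]_{\mathcal I_{nh}}+C\bar m\,[e_h]_{\mathcal I^*}.$$

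Iterate until the step exceeds $S/(16n)$, and at that step use $p\le C\bar m=C(S/P)^{3/2}$. By (2.7), the error at step $h$ is at most $CP^{-1}(1+h^{2/3}+h^{3/2}P^{-1/2})$. Summing the geometric series gives
$$[p_h]_{\mathcal I}\le\frac CP\big(1+h^{2/3}+h^\kappa S^{3/2-\kappa}P^{-1/2}\big)\le\frac{C(1+h)^2}P.$$
The negative part of $\Delta_ha$ obeys the same bound, by (2.5) and (2.7). Polarization then bounds each entry of $\Delta_hH$. ∎

**Lemma 2.5.** *Let $q<3/4$. For $h$ of either sign, let $\eta_h(s)$ be the least $\eta\in[0,1]$ such that $G(s+h)\succeq(1-\eta)G(s)$. Then $[\eta_{\pm1}]_{\mathcal I}\le C/P$.*

*Proof.* Applying (2.6) at the point $s+h$ gives
$$G(s+h)\succeq\frac{1-\frac12\eta_{2h}(s)}{1+\bar me_{|h|}(s+h)}\,G(s).$$
Hence $\eta_h(s)\le\frac12\eta_{2h}(s)+\bar me_{|h|}(s+h)$. Let $2^k$ be the largest power of two not exceeding $P/16$. Iterating and using (2.7), we get
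$$[\eta_{\pm1}]_{\mathcal I}\le2^{-k}+\frac CP\sum_{j=0}^{k-1}\big(2^{-j/3}+2^{j/2}P^{-1/2}\big)\le\frac CP.\qquad∎$$

## 3 Lyapunov Analysis

Our Lyapunov functions use a time average of $H$. This device comes from the theory of hyperbolic equations with rough coefficients [CDS79]. For $\theta>0$, let
$$H_\theta(s)=\frac1{2\theta}\int_{\mathbb R}e^{-|h|/\theta}H(s+h)\,dh\succeq0.$$
Direct differentiation and $H\succeq0$ give
$$H-H_\theta=-\theta^2H_\theta''=-\frac1{2\theta}\int_0^\infty e^{-h/\theta}\Delta_hH\,dh,\qquad \pm H_\theta'\preceq\theta^{-1}H_\theta.\tag{3.1}$$

For $q<3/4$ we take $\theta=\frac12$ and define
$$A=mH_\theta,\quad E=m(H-H_\theta),\quad B=I+A,\quad Q=B^{-1},\quad K=-\tfrac14mH_\theta',$$
$$\varepsilon=s^{-1}+\|E\|+\|B^{-1/2}KB^{-1/2}\|.$$

**Lemma 3.1.** *If $q<3/4$, then $\int_S^{2S}\varepsilon^2ds\le CS^{8q/3-1}$.*

*Proof.* Since $S/P^2=S^{8q/3-1}$, we must show that $[\varepsilon]_{\mathcal I}\le C/P$. The term $s^{-1}$ satisfies this because $P\le S$.

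By (3.1) and Lemma 2.4, $[E]_{\mathcal I}\le C/P$. Replacing $S$ by $S/2$ and by $2S$ gives the same bound on $\mathcal I^*$.

For the last term, put $\bar B=I+\bar mH_\theta$. On $\mathcal I^*$, both $G^{-1}-\bar B$ and $\bar B''$ have norm at most $C\|E\|$. By (3.1), $\bar B(s\pm1)\preceq e^2\bar B(s)$. The definition of $\eta_{\pm1}$ gives
$$G(s\pm1)^{-1}-G(s)^{-1}\preceq\eta_{\pm1}(s)\,G(s\pm1)^{-1}.$$
Combining these facts with Taylor's formula for $\bar B(s\pm1)-\bar B(s)$, we obtain
$$\pm\bar B'(s)\preceq C\Big(\eta_{\pm1}(s)+\|E(s)\|+\|E(s\pm1)\|+\int_{s-1}^{s+1}\|E\|\Big)\bar B(s).$$
Since $m\asymp\bar m$ on $\mathcal I$, Lemma 2.5 finishes the proof. ∎

The next Lyapunov function is chosen so that only the square of $\varepsilon$ contributes to growth.

**Lemma 3.2.** *Let $z$ solve (2.1), and put*
$$\mathcal N=|z+z'|^2+|z'|^2+2\langle(B+Q-2I)z,z\rangle+2\langle KQz,Qz\rangle.$$
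*For large $s$, we have $\mathcal N\asymp|z'|^2+\langle Bz,z\rangle$ and $\mathcal N'\le C\varepsilon^2\mathcal N$.*

*Proof.* By (3.1), $\pm K\preceq\frac12A$. The last term of $\mathcal N$ therefore has absolute value at most
$$\langle AQ^2z,z\rangle\le\tfrac14|z|^2\le\tfrac12(|z+z'|^2+|z'|^2).$$
The matrix $B+Q-2I=A^2Q$ is positive semidefinite and lies between $A-I$ and $A$. This proves the first claim.

For the derivative, we use
$$z''=-z'-(A+E)z,\qquad Q'=-QB'Q,\qquad K'=E+\tfrac{m'}mK.$$
They give
$$\begin{aligned}\mathcal N'={}&-2\langle Az,z\rangle-2|z'|^2-4\langle z-Qz,z'\rangle&&\text{(I)}\\&-4\langle Ez,z'\rangle+2\langle(B'-E)(z-Qz),z+Qz\rangle+4\langle KQz,Qz'\rangle&&\text{(II)}\\&+2\tfrac{m'}m\langle KQz,Qz\rangle-4\langle KQz,QB'Qz\rangle.&&\text{(III)}\end{aligned}$$
Write $X^2=\langle Az,z\rangle+|z'|^2$ and $|w|_B^2=\langle Bw,w\rangle$. Diagonalizing $A$ shows that
$$|z-Qz|^2\le\tfrac14\langle Az,z\rangle,\qquad |z-Qz|_B^2\le\langle Az,z\rangle,\qquad |Qw|_B\le|w|.$$
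The first inequality gives $\mathrm{(I)}\le-X^2$.

Since $B'=\frac{m'}mA-4K$, each of the matrices $Y=E,K,B'$ satisfies $\|B^{-1/2}YB^{-1/2}\|\le C\varepsilon$. Hence $\mathrm{(II)}\le C\varepsilon X\sqrt{\mathcal N}$ and $\mathrm{(III)}\le C\varepsilon^2\mathcal N$. Young's inequality completes the proof. ∎

For $q\ge3/4$ we average over a shorter time.

**Lemma 3.3.** *If $q\ge3/4$, then $|z|^2+|z'|^2$ grows on $[S,2S]$ by a factor of at most $\exp(CS^{1/2+2q/3})$.*

*Proof.* Now $P\le1$. Take $\theta=\sqrt P$ and
$$\mathcal N=|z'|^2+\theta^{-2}|z|^2+m\langle H_\theta z,z\rangle.$$
By (2.1), (3.1) and $2|z||z'|\le\theta\mathcal N$,
$$\mathcal N'\le C\big(\theta^{-1}+\theta\bar m\|H-H_\theta\|\big)\mathcal N\quad\text{on }\mathcal I.\tag{3.2}$$

By (2.5) and (3.1), we have $H-H_\theta\preceq\bar eI$ on $\mathcal I^*$, where
$$\bar e=\frac1\theta\int_0^{S/16}e^{-h/\theta}e_h\,dh+Le^{-S/16}.$$
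Estimate (2.7) gives $\bar m\,[\bar e]_{\mathcal I^*}\le C/P$. The norm of a positive semidefinite matrix is at most its trace, so
$$\|H-H_\theta\|\le\bar e+\operatorname{tr}(\bar eI-H+H_\theta)=(d+1)\bar e+\theta^2\operatorname{tr}H_\theta''.$$
Multiply by a nonnegative cutoff that equals $1$ on $\mathcal I$, is supported in $\mathcal I^*$, and has second derivative $O(S^{-2})$. Integrating the last term by parts twice, we get
$$\bar m\int_{\mathcal I}\|H-H_\theta\|\le C\Big(\frac SP+\frac{\bar m\theta^2}S\Big)\le\frac{CS}P.$$

By (3.2), $\mathcal N$ grows on $\mathcal I$ by a factor of at most $\exp(CS/\theta)$, and $S/\theta=S^{1/2+2q/3}$. Passing between $\mathcal N$ and $|z|^2+|z'|^2$ costs a factor $C\bar m$, which is absorbed into the exponential. ∎

*Proof of Theorem 1.1.* On a bounded time interval, Gronwall's inequality bounds the solutions of (1.3). It remains to treat large times.

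Let $\alpha<3/7$. Lemmas 3.1 and 3.2 give
$$\ln\Lambda\le C+C\sum_{1\le 2^k\le s}2^{k(8q/3-1)}.$$
The sum is bounded if $q<3/8$, and is $O(\ln s)$ if $q=3/8$. If $q>3/8$, it is $O(s^{8q/3-1})=O(t^{(11\alpha-3)/3})$.

Let $3/7\le\alpha<1$. Applying Lemma 3.3 on successive dyadic intervals gives $\ln\Lambda\le Cs^{1/2+2q/3}\le Ct^{(3+\alpha)/6}$.

Let $\alpha=1$ and $r\ge3$. The function $t^2F+\frac12|t\dot x+(r-1)(x-x^*)|^2$ of [SBC16] has derivative at most $(3-r)tF\le0$. Hence $|\frac d{dt}(t^{r-1}(x-x^*))|\le Ct^{r-2}$. It follows that $x$ is bounded, and then that $|\dot x|\le C/t$. Put
$$\mathcal N=|\dot z|^2+\langle\nabla^2f(x)z,z\rangle+t^{-2/3}|z|^2.$$
This function is locally Lipschitz, and almost everywhere
$$\dot{\mathcal N}\le2t^{-2/3}|z||\dot z|+M|\dot x||z|^2\le Ct^{-1/3}\mathcal N.$$
Therefore $\ln\Lambda\le Ct^{2/3}$. ∎

**Remark 3.1.** The direct bound $\|H'\|\le M|v|$ and Lemma 2.1 would give $S^{4q-1}$ in Lemma 3.1. That argument stops at $\alpha=1/5$. The improvement to $3/11$ comes from using convexity at points off the trajectory, in Lemma 2.3.

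## 4 Unstable Examples

In this section $3/11<\alpha\le1$ and $\lambda(t)=1/\ln t$. We first design a time-dependent potential with an unstable solution. We then make it autonomous by letting one slowly moving coordinate act as a clock.

Let $\Psi(w)=\psi(|w|)$, where $\psi(0)=\psi'(0)=0$ and $\psi''(\varrho)=\min\{\varrho,1\}$. Then $\Psi$ is convex, and its Hessian is bounded and Lipschitz. For $|w|\le1$,
$$\Psi(w)=\tfrac16|w|^3,\qquad\nabla\Psi(w)=\tfrac12|w|w,\qquad\nabla^2\Psi(w)\succeq\tfrac12|w|I.$$

**Lemma 4.1.** *Let $t_1$ be sufficiently large in terms of $\alpha,r,t_0$. Let $V=\sum_iV_i$ be a finite sum of smooth functions of $(t,w)\in[t_0,\infty)\times\mathbb R^k$, each vanishing for $t\le t_1$. Assume the following for $t\ge t_1$, with some finite constant $C$.*

*(a) $V_i=0$ for $|w|\ge\rho_i(t)$, and $\|\partial_t^j\nabla_w^lV_i\|\le C\nu_i(t)^j\rho_i(t)^{3-l}$ for $j+l\le3$. Here $0<\rho_i\le1$, $\rho_i\to0$, $\nu_i\ge1/t$, and*
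$$\rho_i\nu_i\le C\lambda^2t^{-1},\qquad\rho_i^3\nu_i^2\le C\lambda^4t^{-3-\alpha}.\tag{4.1}$$

*(b) $\|\nabla_w^3V\|\le\frac14$ and $\nabla_w^2V(t,0)\succeq0$. Moreover, $\nabla_wV_i(t,0)=0$ outside a compact set of times on which $\nabla_w^2V(t,0)\succ0$.*

*(c) The curve $w(t)$ vanishes for $t\le t_1$ and solves $\ddot w+\gamma\dot w+\nabla_w(V+\Psi)=0$. The function $\Pi(t)=(\partial_tV)(t,w(t))$ satisfies $|\Pi^{(j)}|\le C\lambda^4t^{-3-j\alpha}$ for $j=0,1,2$.*

*Then there are $f\in\mathcal F_{k+1}$ with a unique minimizer and a solution of (1.2) of the form $x(t)=(U(t),w(t))$, with $U$ strictly decreasing, such that $f(U(t),\cdot)-V(t,\cdot)-\Psi$ is constant for each $t$.*

*Proof.* **The clock.** For large $t$, let
$$\Gamma=-\ddot\lambda-\gamma\dot\lambda=\lambda^2t^{-1-\alpha}\big(r-(1+2\lambda)t^{\alpha-1}\big).$$
Then $\Gamma>0$ and $-\dot\Gamma\asymp\lambda^2t^{-2-\alpha}$. Extend $\Gamma$ to a smooth, positive, nonincreasing function on $[t_0,\infty)$ that is constant near $t_0$.

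Solve $\ddot u+\gamma\dot u=-\Gamma$ with $\dot u(t_0)=0$. Then $\dot u<0$ for $t>t_0$, and $\dot u=\dot\lambda+\mathrm{const}\cdot e^{-\xi}$ for large $t$. Normalize $u$ by $u(\infty)=0$. For $t\ge t_1$,
$$|\dot u|\asymp\lambda^2/t,\qquad|\ddot u|\le C|\dot u|/t,\qquad|u^{(3)}|\le C|\dot u|/t^2.\tag{4.2}$$

Let $t=T(u)$ be the inverse function, and define $g$ by $g(0)=0$ and $g'(u)=\Gamma(T(u))$. Extend $g$ affinely beyond $u(t_0)$ and evenly to $u<0$. For $t\ge t_1$ we have $g''=\dot\Gamma/\dot u\asymp t^{-1-\alpha}$ and $g'''=O(\lambda^{-2}t^{-1-\alpha})$. So $g\in\mathcal F_1$.

**The objective.** For $0<u\le u(t_1)$, put
$$W(u,w)=V(T(u),w)-\int_0^u\frac{\Pi}{\dot u}\big(T(\tilde u)\big)\,d\tilde u.$$
Extend $W$ by zero for $u\le0$ and by a constant for $u\ge u(t_1)$. For a large constant $N$, define
$$f(Nu,w)=N^2g(u)+W(u,w)+\Psi(w).\tag{4.3}$$
The derivative $\partial_uW$ vanishes at $(u(t),w(t))$. Hence $(Nu(t),w(t))$ solves (1.2).

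**Regularity.** By (a), (4.2) and $\partial_u=\dot u^{-1}\partial_t$,
$$\|\partial_u^j\nabla_w^lV_i\|\le C(\nu_it\lambda^{-2})^j\rho_i^{3-l}\le C\rho_i^{3-j-l}\qquad(j+l\le3).\tag{4.4}$$
By (c), the first three derivatives of the integral in $W$ are $O(\lambda^2t^{-2})$, $O(t^{-1-\alpha})$ and $O(\lambda^{-2}t^{-2\alpha})$. Thus the third derivatives of $W$ are bounded for $u>0$, and its derivatives of order at most two tend to zero uniformly as $u\downarrow0$. So $f$ is $C^2$, with a bounded Lipschitz Hessian.

**Convexity.** Only the strip $0<u\le u(t_1)$ needs to be checked. There $|\partial_u^2W|\le Ct^{-1-\alpha}$, by (4.1) and the estimates just proved. Let $\mu$ be the least eigenvalue of $\nabla_w^2(V+\Psi)$. We claim that
$$\mu\ge0,\qquad|\partial_u\nabla_wW|^2\le Ct^{-1-\alpha}\mu.\tag{4.5}$$
For $|w|\ge1$ this is clear, since $V$ vanishes. For $|w|\le1$, (b) gives
$$\nabla_w^2(V+\Psi)\succeq\nabla_w^2V(t,0)+\tfrac14|w|I.$$
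On the compact set of times in (b), $\mu$ is therefore bounded below by a positive constant, and (4.5) follows. At other times, $|\partial_t\nabla_wV_i|\le C\nu_i\rho_i|w|$, and this derivative vanishes for $|w|\ge\rho_i$. Consequently
$$|\partial_u\nabla_wV_i|^2\le Ct^2\lambda^{-4}\nu_i^2\rho_i^3|w|\le Ct^{-1-\alpha}|w|,$$
which again gives (4.5).

By (4.5), the second derivative of (4.3) in a direction $(\hat u,\hat w)$ is at least $(cN^2-C)t^{-1-\alpha}\hat u^2$, with $c,C$ independent of $N$. So $f$ is convex for large $N$.

Finally, $\nabla f(0)=0$, and there is no other minimizer with $u\le0$. There is none with $u>0$ either, because $f$ would have positive second derivative on part of the segment joining it to $0$. ∎

Below, $\zeta$ is a fixed smooth function equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. A *switch* on an interval is a fixed smooth step from $0$ to $1$, rescaled to that interval. The constant in (a) and (c) may depend on $t_1$, so those bounds need only be checked for large $t$.

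**Example A ($3/11<\alpha\le3/7$): an oscillating flat direction.** Let $w=(y,z)\in\mathbb R^2$, and let $s$ and $m$ be as in Section 2. Take switches $\sigma_1$ on $[t_1,t_1+1]$ and $\sigma_2$ on $[t_1+1,t_1+2]$. Put
$$\delta=\lambda^3t^{7\alpha/3-1},\qquad\beta=\sigma_2\delta\cos s,\qquad\rho_1=\lambda^{-1}t^{-2\alpha},\qquad\rho_2=\lambda^2t^{\alpha/3-1},$$
$$V_1=\frac{3\sigma_1}{2m}\,y^2\,\zeta\Big(\frac{|w|}{\rho_1}\Big),\qquad V_2=\frac3{2m}(\beta^2z^2-2\beta yz)\,\zeta\Big(\frac{|w|}{\rho_2}\Big).$$

By (2.2), the derivative bounds in (a) hold with $\nu_1=1/t$ and $\nu_2=t^{-\alpha}$. The first inequality in (4.1) is immediate. The second holds because $\alpha>1/5$ and
$$\rho_1^3\nu_1^2=\lambda^{-3}t^{-2-6\alpha},\qquad\rho_2^3\nu_2^2=\lambda^6t^{-3-\alpha}.$$
We have $\|\nabla_w^3V\|\le C\lambda$ with $C$ independent of $t_1$. Near $w=0$, the potential equals $\frac{3\sigma_1}{2m}(y-\beta z)^2$. So (b) holds for large $t_1$. Condition (c) holds with $w(t)\equiv0$.

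**Lemma 4.2.** *For the resulting $f\in\mathcal F_3$, we have $\ln\Lambda(t)\ge c\lambda^6t^{(11\alpha-3)/3}$ for large $t$.*

*Proof.* Since $f$ is even in $w$, variations in $w$ decouple from the first coordinate. We denote them again by $(y,z)$. The variation that starts from $(0,1)$ at rest is constant until time $t_1+1$. After that,
$$y''+y'+3(y-\beta z)=0,\qquad z''+z'=3\beta(y-\beta z).$$
Put $p=z+z'$ and $Y=(y,y',z')/p$. Initially $p=1$ and $Y=0$. As long as $|Y|\le1$,
$$\frac{p'}p=3\beta\big(Y_1-\beta(1-Y_3)\big),\qquad Y'=\begin{pmatrix}0&1&0\\-3&-1&0\\0&0&-1\end{pmatrix}Y+\begin{pmatrix}0\\3\beta\\0\end{pmatrix}+O(\delta|Y|+\delta^2).$$
The eigenvalues of the matrix have negative real parts, while $\delta\to0$ and $\delta'/\delta\to0$. If $t_1$ is large, variation of constants and a continuity argument give $|Y|\le C\delta$ and $p>0$ for all later times.

The periodic solution of $a''+a'+3a=3\cos s$ is $a=\frac35(2\cos s+\sin s)$. After the switch, $Y-\delta(a,a',0)$ solves the stable linear system above with forcing $o(\delta)$. It is therefore $o(\delta)$, and
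$$\frac{p'}p=\frac35\,\delta^2(\cos^2s+3\sin s\cos s)+o(\delta^2).$$
Averaging over periods gives
$$\ln p\sim\frac3{10}\int\delta^2ds\asymp\int\lambda^6t^{11\alpha/3-2}dt\asymp\lambda^6t^{11\alpha/3-1}.$$
Since $z/p=1-Y_3\to1$, the lemma follows. ∎

**Example B ($3/7<\alpha\le1$): resonance with a sustained oscillation.** Here the trajectory itself oscillates at a frequency much larger than $\gamma$. To sustain the oscillation against friction, we use two modes that take turns at having twice the frequency of the other. One unit of action removed from the faster mode becomes two units in the slower mode. A related loss of adiabatic invariance drives exponential Fermi acceleration [STR10].

Put
$$\omega=\lambda^2t^{-(3-\alpha)/6},\qquad a=\lambda\omega^2,\qquad\rho=\omega^2/\lambda,\qquad\Theta=\xi+\ln(a^2\omega).$$
Since $\alpha>3/7$, the ratio $\gamma/\omega$ tends to zero faster than any power of $\lambda$. For large $t$ we have $\dot\Theta\asymp\gamma$ and $|\Theta^{(j)}|\le C_j\gamma^j$ for $j\ge1$. When $\alpha=1$, this uses $r>5/3$.

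*The oscillation.* Choose smooth positive functions $I_1,I_2,n_1,n_2$ of $\Theta$ that run through the following four stages on $[0,\ln\frac94]$, and are constant near the ends of each stage.

1. $(n_1,n_2)=(2,1)$, and $(I_1,I_2)$ moves from $(4,1)$ to $(\frac32,6)$ with $2I_1+I_2$ constant.
2. $(I_1,I_2)$ is constant, and $(n_1,n_2)$ moves to $(1,2)$.
3. $(n_1,n_2)=(1,2)$, and $(I_1,I_2)$ moves to $(9,\frac94)$ with $I_1+2I_2$ constant.
4. $(I_1,I_2)$ is constant, and $(n_1,n_2)$ returns to $(2,1)$.

Since $(9,\frac94)=\frac94(4,1)$, we can extend these functions so that $n_j$ and $e^{-\Theta}I_j$ are periodic. Define phases $\varphi_j$, amplitudes $a_j>0$ and a curve $\hat w$ by
$$\dot\varphi_j=\omega n_j,\qquad e^\xi a_j^2\dot\varphi_j=I_j,\qquad\hat w=(a_1e^{i\varphi_1},a_2e^{i\varphi_2},0)\in\mathbb C^2\times\mathbb R.$$
Then $a_j\asymp a$, and
$$\ddot{\hat w}_j+\gamma\dot{\hat w}_j=e^{i\varphi_j}\Big(\ddot a_j+\gamma\dot a_j-a_j\dot\varphi_j^2+i\,\frac{e^{-\xi}\dot I_j}{a_j}\Big).\tag{4.6}$$

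*A potential for this curve.* Write $w=(w_1,w_2,y)$. During each occurrence of stage 1, $\varphi_1-2\varphi_2$ equals a constant $\varphi_0$. There we set
$$\mathcal C(t,w)=-\frac{e^{-\xi}\dot I_1}{a_1a_2^2}\,\operatorname{Im}\big(e^{-i\varphi_0}w_1\bar w_2^{\,2}\big).$$
During stage 3 we use the same definition with the indices exchanged. During stages 2 and 4 we set $\mathcal C=0$.

At $\hat w$, the function $\mathcal C$ and its radial derivatives vanish. Its derivative with respect to $\arg w_j$ is $-e^{-\xi}\dot I_j$ for both $j$, by the conservation laws in stages 1 and 3. Put $\Omega=\dot\varphi_1/2$ and
$$k_j=\dot\varphi_j^2-\frac{\ddot a_j+\gamma\dot a_j}{a_j}-\frac{|\hat w|}2\quad(j=1,2),\qquad k_3=\Omega^2-\frac{|\hat w|}2,$$
$$V^0=\tfrac12\big(k_1|w_1|^2+k_2|w_2|^2+k_3y^2\big)+\mathcal C.$$
By (4.6), $\hat w$ solves $\ddot w+\gamma\dot w+\nabla_w(V^0+\Psi)=0$. For large $t$, each $k_j$ is positive and comparable to $\omega^2=\lambda\rho$. The coefficient of $\mathcal C$ is $O(\gamma\omega/a)=O(\lambda)$.

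*Starting from rest.* Take switches $\sigma_1,\sigma_2,\sigma_3$ on three consecutive intervals of length $1/\omega(t_1)$, beginning at $t_1$. Put $w(t)=\sigma_2(t)\hat w(t)$ and
$$\phi(t)=-\ddot w-\gamma\dot w-\nabla_w(\sigma_1V^0+\Psi)(t,w(t)).$$
The function $\phi$ is smooth, is supported in the second interval, and has no $y$-component. It satisfies $|\phi|\le C\omega^2a=C\lambda^3\rho^2$. With a phase $\vartheta_0$ to be chosen below, define
$$V=\zeta\Big(\frac{|w|}\rho\Big)\Big[\sigma_1V^0+\langle\phi,w\rangle-\sigma_3\frac{\lambda^2\Omega^2}{2a_1}\operatorname{Im}(e^{2i\vartheta_0}w_1)\,y^2\Big].$$

*The hypotheses of Lemma 4.1.* The bracket is a polynomial in $w$ whose coefficients of degree $l$ are $O(\lambda\rho^{3-l})$, uniformly in $t_1$ and $\vartheta_0$. Hence $\|\nabla_w^3V\|\le C\lambda$. Condition (b) follows for large $t_1$, with the second interval as the compact set.

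After the switches, each time derivative of a coefficient costs a factor $O(\gamma)$ in its bound. So (a) holds with $\nu=t^{-\alpha}$, because
$$\rho\nu=\lambda^3t^{-1-2\alpha/3},\qquad\rho^3\nu^2=\lambda^9t^{-3-\alpha}.$$

Since $|w(t)|\le C\lambda^2\rho$, the cutoff equals $1$ near the curve. Thus $w(t)$ solves the equation in (c). After the switches, $\Pi=\frac12(\dot k_1a_1^2+\dot k_2a_2^2)$. Therefore $|\Pi^{(j)}|\le C\gamma^{j+1}\omega^2a^2\le C\lambda^4t^{-3-j\alpha}$, and (c) holds.

**Lemma 4.3.** *For large $t_1$ and a suitable $\vartheta_0$, the resulting $f\in\mathcal F_6$ satisfies $\ln\Lambda(t)\ge c\lambda^4t^{(3+\alpha)/6}$ for large $t$.*

*Proof.* Since $f$ is even in $y$, the variation in $y$ decouples. Take the one with $y(t_0)=1$ and $\dot y(t_0)=0$. Let $\vartheta=\varphi_1/2+\vartheta_0$, so that $\dot\vartheta=\Omega$. After the second switch,
$$\ddot y+\gamma\dot y+\Omega^2(1-\sigma_3\lambda^2\sin2\vartheta)\,y=0.$$
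Write $y=\varrho\sin(\vartheta+\psi)$ and $\dot y=\Omega\varrho\cos(\vartheta+\psi)$, with $\varrho>0$. Since $\dot\Omega/\Omega=O(\gamma)$,
$$\frac{d\psi}{d\vartheta}=-\sigma_3\lambda^2\sin2\vartheta\,\sin^2(\vartheta+\psi)+O(\gamma/\omega),$$
$$\frac{d\ln\varrho}{d\vartheta}=\tfrac12\sigma_3\lambda^2\sin2\vartheta\,\sin(2\vartheta+2\psi)+O(\gamma/\omega).$$

Until the third switch begins, $y$ does not depend on $\vartheta_0$. Choose $\vartheta_0$ so that $\psi=0$ at that moment. During this switch $\vartheta$ changes by $O(1)$, so $|\psi|\le\pi/8$ at its end if $t_1$ is large.

From then on, each increase of $\vartheta$ by $\pi$ changes $\psi$ and $\ln\varrho$ by
$$-\tfrac\pi4\lambda^2\sin2\psi+o(\lambda^2)\qquad\text{and}\qquad\tfrac\pi4\lambda^2\cos2\psi+o(\lambda^2),$$
respectively. The errors are uniform in $\psi$ and $t_1$. For large $t_1$, these steps preserve the interval $|\psi|\le\pi/8$, and each increases $\ln\varrho$ by at least $\lambda^2/2$. Hence, for large $t$,
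$$\ln\varrho\ge c\int\lambda^2\omega\,dt\asymp\lambda^4t^{(3+\alpha)/6}.$$
Finally, $|y|=\varrho$ at some time within any two consecutive steps. ∎

*Proof of Theorem 1.2.* Apply Lemma 4.2 for $\alpha\le3/7$ and Lemma 4.3 for $\alpha>3/7$. ∎

*Proof of Corollary 1.1.* For $\alpha<3/11$, Theorem 1.1(i) bounds the derivative of $x_0\mapsto x(t)$ on each ball around $x^*$, uniformly in $t$. This gives the Lipschitz bound. It passes to the limit $t\to\infty$, which exists by the convergence result recalled in Section 1. For $\alpha>3/11$, the derivatives at the point $x_0$ of Theorem 1.2 are unbounded in $t$. ∎

## 5 Conclusions and Outlook

The convergence rate $O(t^{-1-\alpha})$ of the $(\alpha,r)$-damped system improves steadily with $\alpha$, but its stability changes abruptly. Below $\alpha=3/11$, the system keeps the time-uniform Lipschitz dependence on initial data that the gradient flow has. Above this value, an infinitesimal error can grow like a stretched exponential, even when the minimizer is unique. The worst-case exponent is $\chi(\alpha)$, and it does not depend on $r$.

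At $\alpha=3/11$ we have proved only a polynomial bound, and we have not decided whether $\Lambda$ is bounded there. The constants in Theorem 1.1 depend on $d$ through Lemmas 2.4 and 3.3, and we do not know whether this is necessary.

It would also be interesting to find how the threshold moves when $f$ has more bounded derivatives, and whether it persists for the symplectic Euler scheme of [CLS25].

## References

[ABHN25] H. Attouch, R. I. Boţ, D. A. Hulett and D.-K. Nguyen. Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling. arXiv:2504.15852, 2025.

[AC17] H. Attouch and A. Cabot. Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity. *Journal of Differential Equations*, 263, 2017.

[AK21] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *Advances in Neural Information Processing Systems*, 34, 2021.

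[ALL97] O. Alvarez, J.-M. Lasry and P.-L. Lions. Convex viscosity solutions and state constraints. *Journal de Mathématiques Pures et Appliquées*, 76, 1997.

[CDS79] F. Colombini, E. De Giorgi and S. Spagnolo. Sur les équations hyperboliques avec des coefficients qui ne dépendent que du temps. *Annali della Scuola Normale Superiore di Pisa*, 6, 1979.

[CEG09] A. Cabot, H. Engler and S. Gadat. On the long time behavior of second order differential equations with asymptotically small dissipation. *Transactions of the American Mathematical Society*, 361, 2009.

[CJY18] Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

[CLS25] X. Cheng, J. Liu and Z. Shang. A class of generalized Nesterov's accelerated gradient method from dynamical perspective. arXiv:2508.12816, 2025.

[HRS16] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *International Conference on Machine Learning*, 2016.

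[Mar27] A. Marchaud. Sur les dérivées et sur les différences des fonctions de variables réelles. *Journal de Mathématiques Pures et Appliquées*, 6, 1927.

[May15] R. May. Long time behavior for a semilinear hyperbolic equation with asymptotically vanishing damping term and convex potential. *Journal of Mathematical Analysis and Applications*, 430, 2015.

[Ryu26] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

[SBC16] W. Su, S. Boyd and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *Journal of Machine Learning Research*, 17(153):1–43, 2016.

[SDR19] O. Sebbouh, C. Dossal and A. Rondepierre. Nesterov's acceleration and Polyak's heavy ball method in continuous time: convergence rate analysis under geometric conditions and perturbations. arXiv:1907.02710, 2019.

[STR10] K. Shah, D. Turaev and V. Rom-Kedar. Exponential energy growth in a Fermi accelerator. *Physical Review E*, 81, 2010.

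[ZF68] G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*, 6, 1968.
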